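# Trading Stability for Center Density in Exact Large Scale K-Median Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much perturbation stability is needed to find the optimal k-median clustering in parallel. Suppose that the instance is $\alpha$-stable, with $1<\alpha\le2$, and that a fraction $c$ of each cluster lies within $\gamma$ times its radius from its center, where $\gamma$ is at most a small constant times $(\alpha-1)^4$. If the clusters have size $\Omega(n/k)$ and $\alpha-1$ is at least a large constant times $1-c$, we recover the optimal clustering exactly, in any metric, with high probability. This takes three passes and time $\tilde O(nk/m+k^2)$ on $m$ machines. Unless NP = RP, the relation between $\alpha$ and $c$ is tight up to a constant factor. The relation can be dropped if the clusters have size $\Theta(n/k)$ and the $k$ optimal centers have bounded doubling dimension, whatever the dimension of the data. Without density, such centers still give polynomial time, but under the randomized Exponential Time Hypothesis the exponent cannot be an absolute constant.

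## 1 Introduction

A clustering algorithm for a very large data set can afford a few parallel passes and a small computation on one machine. Voevodski (2021) gives such an algorithm for k-median on *stable* instances, whose optimal clustering survives stretching the distances by factors up to $\alpha$. It samples $t=O(k\log\frac k\delta)$ seeds, summarizes their Voronoi cells, and returns a 6-approximation in expectation in time $O(nt/m+t^3)$. The analysis needs clusters of size $\Omega(n/k)$ and introduces *center density*: a fraction $c$ of each cluster is within $\gamma$ times its radius from its center. The stability required is $\alpha\ge3+2\gamma$, and the paper asks whether a parallel algorithm can use less.

In that bound, even perfect density leaves $\alpha$ at 3, while sequential algorithms reach $\alpha=2$ with no density at all. We show that density is worth much more. It brings the required stability arbitrarily close to 1, and the algorithm then labels every point correctly.

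### 1.1 Our Results

Let $\alpha=1+\epsilon$ with $0<\epsilon\le1$, and suppose that $\gamma\le(\epsilon/2000)^4$. The notation $\tilde O$ hides logarithms of $n$, of the inverse failure probability, and of the ratio between the largest and smallest distances.

**The trade-off in general metrics.** If the clusters have size $\Omega(n/k)$ and $\epsilon\ge2000(1-c)$, we find the optimal clustering in time $\tilde O(nk/m+k^2)$ (Theorem 3.1). For an absolute constant $\epsilon_0>0$, no polynomial-time algorithm handles $\epsilon=\epsilon_0(1-c)$ unless NP = RP, however small $\gamma$ is (Theorem 4.1). So for sufficiently small $\gamma$, the stability required as $c\to1$ is
$$\alpha=1+\Theta(1-c),$$
both for polynomial-time algorithms and for three-pass parallel ones.

**Low-dimensional centers.** If the clusters have size $\Theta(n/k)$ and the optimal centers have bounded doubling dimension, we get the same run time for every fixed $\epsilon>0$ and $c>0$ (Theorem 3.2). The dimension of the other $n-k$ points is unrestricted. With neither density nor size assumptions, the run time is still polynomial. Under the randomized Exponential Time Hypothesis (ETH), its exponent must then grow with the parameters (Theorem 4.1).

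### 1.2 Related Work

In general metrics, stable instances can be solved in polynomial time for $\alpha\ge3$ (Awasthi et al., 2012), $\alpha\ge1+\sqrt2$ (Balcan and Liang, 2012) and $\alpha\ge2$ (Angelidakis et al., 2017). Ben-David and Reyzin (2014) prove hardness below 2 under the weaker promise of center stability.

Earlier results for all $\alpha>1$ restrict the whole space. Friggstad et al. (2019) show that local search is exact in doubling metrics, with an exponent that depends on $\alpha$ and the dimension. Deshpande et al. (2019) treat balanced Euclidean k-means in time exponential in $k$. Agarwal et al. (2020) obtain time near-linear in $n$ for $\alpha\ge2+\sqrt3$ in fixed dimension. Driemel et al. (2026) give approximation schemes when either all clients or all permitted centers form a doubling set. In our setting neither set need be doubling.

Several of our tools are borrowed. The greedy scans follow Mettu and Plaxton (2003), and the comparison of two centers on a sample follows Indyk (1999). The perturbation in Lemma 3.5 is of the kind used by Cohen-Addad and Schwiegelshohn (2017) and Friggstad et al. (2019), and we use the convergence argument of the latter. Building test swaps from a partition is due to Friggstad et al. (2016) and Cohen-Addad et al. (2016). Those analyses use the geometry of the current solution, which we cannot do. Cohen-Addad (2018) finds swaps by dynamic programming in Euclidean space.

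## 2 Preliminaries

Let $(X,d)$ be a metric space on $n$ points with nonzero distances in $[1,\Phi]$, and let $2\le k<n$. The k-median problem asks for $k$ centers $S\subset X$ minimizing $\sum_x d(x,S)$. The optimal clustering $C^*=C_1,\dots,C_k$ has centers $c_1,\dots,c_k$ and value OPT. We write
$$n_i=|C_i|,\quad r_i=\max_{x\in C_i}d(x,c_i),\quad D_{ij}=d(c_i,c_j),\quad D_i=\min_{j\ne i}D_{ij},$$
and $\mathrm{cost}_i(y)=\sum_{x\in C_i}d(x,y)$. The closed ball of radius $r$ around $x$ is $B(x,r)$.

**Definition 2.1.** *The instance is $\alpha$-stable if $C^*$ is the unique optimal clustering under every symmetric function $d'$ with $d\le d'\le\alpha d$. The function $d'$ need not be a metric, and the optimal centers may change.*

Throughout, $\alpha=1+\epsilon$ with $0<\epsilon\le1$, and
$$\lambda=3/\epsilon,\qquad\xi=\epsilon/100,\qquad\theta=\epsilon/2000.$$

**Proposition 2.2.** *In an $\alpha$-stable instance, let $x\in C_i$ and $y\in C_j$ with $i\ne j$. Then:*

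1. *$d(x,c_j)>\alpha\,d(x,c_i)$ and $d(x,y)>\epsilon\,d(x,c_i)$.*
2. *$r_i\le D_i/\epsilon$, so $C_i$ has diameter at most $\lambda D_i$.*
3. *$D_{ij}/\lambda\le d(x,y)\le\lambda D_{ij}$ and $d(x,c_j)-d(x,c_i)\ge D_{ij}/\lambda$.*
4. *$d(y,c_i)\ge D_i/2$.*

Part 1 is due to Awasthi et al. (2012), and the rest follows from it by the triangle inequality. We use these bounds without further reference.

**Definition 2.3** (Voevodski, 2021). *The instance has $(\gamma,c)$-center density if $|B(c_i,\gamma r_i)|\ge cn_i$ for all $i$. We call this ball the core of $C_i$.*

If $\gamma\le\theta^4$, the core has radius at most $\theta^3D_i/2$ and lies in $C_i$.

**Definition 2.4.** *A set has doubling dimension at most $\kappa$ if each of its balls is covered by $2^\kappa$ of its balls of half the radius.*

In such a set, a ball of radius $R\ge a$ contains at most $(4R/a)^\kappa$ points at pairwise distances at least $a$.

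We let $L=\log(n\Phi/\delta)$, where $\delta$ is the failure probability, and assume $m\le n$. The algorithms know $\Phi$ and the constants $\epsilon,c,\kappa$ and $\beta$, where $\beta$ bounds the cluster sizes. The $O$-notation hides dependence on these four constants.

## 3 Exact Large Scale K-Median Clustering

For intuition, imagine that almost all of each cluster sits exactly at its center. Closing $c_i$ then costs about $n_iD_i$. Opening a new center on a clump of $w$ points at distance $s$ from their center gains $ws$. Stability forces a gap between all such gains and all such costs. A threshold on mass times distance therefore identifies the centers, even when a clump in a large cluster outweighs an entire small cluster.

Two difficulties remain. A core may consist of several heavy clumps, with no sampled point near its best center, so we search all of $X$ for candidate centers. Also, when $c$ is small the points outside the cores can decide the optimum, and in that case we use local search.

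### 3.1 Algorithm Description

Suppose that $n_i\ge n/(\beta k)$ for all $i$. We draw a multiset $Q$ of $t=\Theta(k\log\frac n\delta)$ independent uniform *seeds*. Let
$$\mu=\frac{cn}{4\beta k},\qquad g=\frac{\mu t}{n},\qquad w(Y)=\frac nt|Q\cap Y|.$$
We take $t$ large enough that $g\ge1/\theta$. Let $a_q(x)$ be the average distance from $x$ to its $q$ nearest seeds.

**Algorithm 1** Candidates($q_{\max}$)

- Let $q$ range over the values $\lfloor g(1+\theta)^j\rfloor\le q_{\max}$, for integers $j\ge0$.
- (Pass 1) For each $q$, keep a point with the smallest $a_q$ in each Voronoi cell of $Q$.
- For each $q$, scan the kept points by increasing $a_q$. Add $y$ to $T_q$ if $d(y,T_q)>32a_q(y)$.
- Return $T=\bigcup_qT_q$.

**Algorithm 2** Dense-Cores

- Let $T=$ Candidates($t$).
- For each guess $V=\frac12(1+\theta)^j\le n\Phi$, $j\ge0$:
  - For each seed $y$, let $R(y)$ be the least $r>0$ with $w(B(y,\theta r))\ge\max(\mu,V/r)$.
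  - Scan the seeds by increasing $R$. Add $y$ to $A_V$ if $d(y,A_V)>(1+2\theta)R(y)$.
- (Pass 2) For each $V$, each Voronoi cell of $A_V$ and each $y\in T$, sum the distances from the points of the cell to $y$.
- Build the single-linkage tree of each $A_V$. The cost of a node is the least cost of serving all its cells from one $y\in T$.
- Find the cheapest pruning of any of these trees into $k$ nodes. Let $S$ be its centers.
- (Pass 3) Assign each point to its nearest center in $S$.

A *$p$-swap* exchanges at most $p$ centers for the same number of other candidates. The constant $p$ is fixed in Lemma 3.9.

**Algorithm 3** Swap-Search

- Let $T=$ Candidates($\min(t,2\beta t/k)$).
- (Pass 2) Compute the table of Lemma 3.11, which represents a rounded objective $F$.
- Starting from any $k$ points $S\subseteq T$, apply the best $p$-swap for $F$, $\Theta(kL)$ times.
- (Pass 3) Assign each point to its nearest center in $S$.

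### 3.2 Performance Analysis

**Theorem 3.1.** *Suppose the instance is $(1+\epsilon)$-stable and has $(\gamma,c)$-center density with $\gamma\le\theta^4$ and $c\ge1-\theta$. Suppose $n_i\ge n/(\beta k)$ for all $i$. Then with probability at least $1-\delta$, Algorithm 2 outputs $C^*$ in time $O(nkL/m+k^2L^3)$ on $m$ machines.*

**Theorem 3.2.** *Suppose the instance is $(1+\epsilon)$-stable and $\{c_1,\dots,c_k\}$ has doubling dimension at most $\kappa$.*

*(a) $C^*$ can be found deterministically in time $n^{O(1)}\log(n\Phi)$, with an exponent depending on $\epsilon$ and $\kappa$.*

*(b) Suppose also that it has $(\gamma,c)$-center density with $\gamma\le\theta^4$ and any fixed $c>0$, and that $n/(\beta k)\le n_i\le\beta n/k$ for all $i$. Then with probability at least $1-\delta$, Algorithm 3 outputs $C^*$ in time $O(nkL/m+k^2L^3)$ on $m$ machines.*

All lemmas in this section assume $(1+\epsilon)$-stability. The first three serve both theorems.

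**Lemma 3.3.** *Suppose $n_i\ge n/(\beta k)$ for all $i$. With probability at least $1-\delta$:*

*(i) $|w(Y)-|Y||\le\theta\max(|Y|,\mu)$ whenever $Y$ is a ball or a cluster.*

*(ii) For all $i$ and $y\in X$, the average of $d(x,y)-d(x,c_i)$ over $x\in C_i$ exceeds its average over the seeds in $C_i$ by at most $\theta\,d(y,c_i)$.*

*Proof.* Part (i) is a Chernoff bound for at most $n^2+k$ sets. For (ii), condition on the number of seeds in $C_i$, which is $\Omega(t/k)$ when (i) holds. Each term has absolute value at most $d(y,c_i)$. Apply Hoeffding's inequality to each of the $nk$ pairs. □

From now on we assume that these events hold. By (i), $w(Y)\ge\mu$ implies $|Y|\ge(1-\theta)w(Y)$. Call $T$ *accurate* if every $C_i$ contains some $y\in T$ with $\mathrm{cost}_i(y)\le(1+\epsilon/20)\,\mathrm{cost}_i(c_i)$.

**Lemma 3.4.** *In the setting of Theorem 3.1 or 3.2(b), $T$ is accurate and $|T|=O(k)$.*

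*Proof.* The balls $B(y,2a_q(y))$ for $y\in T_q$ are disjoint, and each has at least $q/2$ seeds. So $|T_q|\le2t/q$, and these bounds sum to $O(k)$.

Every $x$ is within $a_q(x)$ of its nearest seed, so the point kept in its cell is within $2a_q(x)$ of $x$. That point is either added or blocked by an earlier one. Hence some $y\in T_q$ satisfies
$$a_q(y)\le a_q(x),\qquad d(x,y)\le34a_q(x).\tag{1}$$

Fix $i$ and let $\bar r=\mathrm{cost}_i(c_i)/n_i$. Suppose first that $34\gamma r_i\le\epsilon\bar r/20$. The core has at least $g$ seeds. So (1) with $q=\lfloor g\rfloor$ gives a candidate within $\epsilon\bar r/20\le D_i/20$ of $c_i$. It lies in $C_i$ and has the required cost.

Otherwise $\bar r<680\gamma r_i/\epsilon\le\theta^2D_i$. Let $C_i$ contain $t_i$ seeds, and note that $t_i\le q_{\max}$. By Markov's inequality and (i), at least $(1-3\theta)t_i$ of them lie in $B(c_i,\theta D_i)$. Some value of $q$ lies in $[(1-5\theta)t_i,(1-3\theta)t_i]$. Apply (1) to this $q$ and $x=c_i$. Then $y$ and its $q$ nearest seeds are within $69\theta D_i$ of $c_i$, and hence in $C_i$.

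Sort the distances from the seeds of $C_i$ to $y$, and separately to $c_i$. Since $a_q(y)\le a_q(c_i)$, the first $q$ entries have no larger sum for $y$ than for $c_i$. Each later entry is larger by at most $d(y,c_i)$, and there are at most $5\theta t_i$ of them. By (ii),
$$\mathrm{cost}_i(y)-\mathrm{cost}_i(c_i)\le6\theta n_id(y,c_i)\le6\theta\,(\mathrm{cost}_i(y)+\mathrm{cost}_i(c_i)).$$
Finally, $(1+6\theta)/(1-6\theta)\le1+\epsilon/20$. □

Let $T$ be accurate, and let $\rho:X\times T\to\mathbb R$ satisfy $d\le\rho\le(1+\xi)d$. Define $F(S)=\sum_x\min_{s\in S}\rho(x,s)$. Let $o_i\in T\cap C_i$ minimize $\sum_{x\in C_i}\rho(x,o_i)$, and let $F^*$ be the sum of these $k$ minima.

Given an assignment $\sigma:X\to S$, call $x$ *stray* if $x$ and $\sigma(x)$ lie in different optimal clusters. Let $\mathrm{str}(\sigma)$ be the sum of $d(x,\sigma(x))$ over the stray points.

**Lemma 3.5.** *Let $S\subseteq T$ with $|S|\le k$, and suppose $d(x,\sigma(x))\le(1+\xi)d(x,S)$ for all $x$. Then*
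$$\sum_x\rho(x,\sigma(x))\ge F^*+\frac{\epsilon}{12}\,\mathrm{str}(\sigma).$$

*Proof.* Let $d'$ equal $d$ on the pairs $\{x,\sigma(x)\}$ and $\alpha d$ elsewhere. By stability, there are $z_i\in C_i$ with
$$\sum_i\sum_{x\in C_i}d'(x,z_i)\le\sum_xd(x,\sigma(x)).\tag{2}$$
If $C_i=\{z_i,\sigma(z_i)\}$, we replace $z_i$ by $\sigma(z_i)$, which preserves (2).

Let $U_i=\{x\in C_i:\sigma(x)\ne z_i\}$. Let $Y_i$ and $Z_i$ be the sums of $d(x,\sigma(x))$ and of $d(x,z_i)$ over $U_i$. Let $E_i=d(z_i,\sigma(z_i))$ if $\sigma(z_i)\in C_i$, and $E_i=0$ otherwise. Write $Y,Z,E$ for the totals. Then (2) says that
$$Y-Z\ge\epsilon(Z-E).$$

If $E_i>0$, then $z_i\notin S$, so $U_i=C_i$. This cluster contains a point other than $z_i$ and $\sigma(z_i)$, within $Z_i-E_i$ of $z_i$. Since $d(z_i,S)\ge E_i/(1+\xi)$, counting this point and $z_i$ in $Y_i$ gives
$$Y_i-Z_i\ge E_i/(1+\xi)-2(Z_i-E_i).$$
This also holds when $E_i=0$. Summing and using the previous inequality gives $E\le4(Y-Z)/\epsilon$. Hence $Z\le5(Y-Z)/\epsilon$, that is, $Y\ge(1+\epsilon/5)Z$.

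Now serve $C_i$ from $z_i$ if $z_i\in S$. Otherwise $U_i=C_i$ and $\mathrm{cost}_i(c_i)\le Z_i$, and we serve $C_i$ from its accurate candidate. This assignment has $\rho$-cost at least $F^*$ and agrees with $\sigma$ outside the sets $U_i$. On these sets it costs at most $(1+\xi)(1+\epsilon/20)Z\le(1+\epsilon/10)Z$. So the $\rho$-cost of $\sigma$ exceeds $F^*$ by at least $Y-(1+\epsilon/10)Z\ge\epsilon Y/12$. Every stray point lies in some $U_i$, so $Y\ge\mathrm{str}(\sigma)$. □

The next two lemmas analyze the threshold in Algorithm 2. Let $W=\min_in_iD_i$.

**Lemma 3.6.** *In the setting of Theorem 3.1, let $y\in C_i$ and $s=d(y,c_i)$. Then $s\,|B(y,\theta s)|\le(1-50\theta)W$.*

*Proof.* The ball $Y=B(y,\theta s)$ lies in $C_i$. Let $W=n_eD_e$. If $i=e$, then
$$(1-\theta)s|Y|\le\mathrm{cost}_e(c_e)\le(\gamma+\theta)n_er_e\le W/1000.$$

If $i\ne e$, replace the optimal center $c_e$ by $y$. The cost is then at most $\mathrm{OPT}+W-(1-2\theta)s|Y|$. The core of $C_e$ becomes stray, with cost at least $(1-\theta)n_e(D_e/2-\gamma r_e)\ge W/3$. By Lemma 3.5 with $T=X$ and $\rho=d$, the cost is at least $\mathrm{OPT}+55\theta W$. Comparing the two bounds proves the claim. □

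**Lemma 3.7.** *In the setting of Theorem 3.1, there is a guess $V$ such that for every $i$, the set $A_V\cap C_i$ is nonempty and lies in $B(c_i,2\theta D_i)$.*

*Proof.* Take $V\in[(1-20\theta)W,(1-18\theta)W]$. Every seed $y\in C_i$ satisfies
$$d(y,c_i)<R(y).\tag{3}$$
Otherwise $s=d(y,c_i)$ would satisfy $s|B(y,\theta s)|\ge(1-\theta)V$, contradicting Lemma 3.6.

Let $P_i=V/((1-2\theta)n_i)$, which is at most $(1-16\theta)D_i$. The core has diameter at most $\theta^3D_i$ and weight $w$ at least $(1-2\theta)n_i$. So its seeds have $R\le\max(P_i,\theta^2D_i)$. The same bound holds for the first seed $y_i$ of $C_i$ in the scan. We claim that
$$d(y_i,c_i)\le\theta R(y_i)+\theta^2D_i\le2\theta D_i.\tag{4}$$
If $R(y_i)\le\theta^2D_i$, this follows from (3). Otherwise $R(y_i)\le P_i$, and $B(y_i,\theta R(y_i))$ has at least $(1-3\theta)n_i$ points. Its radius is less than $D_i/\lambda$, so it lies in $C_i$. It therefore meets the core, which gives (4).

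We now use induction along the scan. When $y_i$ is reached, the points added so far are at distance at least $(1-4\theta)D_i>(1+2\theta)R(y_i)$ from it. So $y_i$ is added. If a later seed $y\in C_i$ is added, then (3) and (4) give
$$(1+2\theta)R(y)<d(y,y_i)\le(1+\theta)R(y)+\theta^2D_i.$$
Hence $d(y,c_i)<R(y)<\theta D_i$. □

We turn to local search. The next lemma uses the ball carving of Calinescu et al. (2001).

**Lemma 3.8.** *Suppose the centers have doubling dimension at most $\kappa$. Let $I$ be a set of indices with numbers $\Lambda_i>0$ such that $D_{ij}\ge\max(\Lambda_i,\Lambda_j)$ for distinct $i,j\in I$. Call $i,j$ linked if $D_{ij}\le K\min(\Lambda_i,\Lambda_j)$, where $K>1$. For every $\nu>0$, there is a random partition of $I$ into pieces of size at most $M=M(K,\nu,\kappa)$ that separates each linked pair with probability at most $\nu$.*

*Proof.* Let $b=\lceil2/\nu\rceil$. Group the numbers $\log_K\Lambda_i$ into randomly shifted intervals of length $b$. For a linked pair these numbers differ by at most 1, so they are separated with probability at most $\nu/2$.

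Within a group there is an $a$ such that all distances are at least $a$ and all links have length at most $aK^{b+1}$. Choose a random order of the group and a uniform radius in $[Ja,2Ja]$. Assign each center to the first center within this radius. The pieces have size at most $M=(8J)^\kappa$.

The $q$-th nearest center to a linked pair separates it with probability at most $K^{b+1}/(Jq)$. Indeed, the radius must fall between its two distances to the pair, and it must precede the $q-1$ nearer centers. At most $2M$ centers can reach the pair. The total $K^{b+1}(1+\ln2M)/J$ is at most $\nu/2$ for large $J$. □

The current solution may place many centers, in a high-dimensional arrangement, inside a single cluster. We close these in batches. Each batch reopens the nearby centers $o_i$, and pays for them by closing a few more centers chosen at random.

**Lemma 3.9.** *Suppose the centers have doubling dimension at most $\kappa$ and $T$ is accurate. There is $p=p(\epsilon,\kappa)$ such that every $S\subseteq T$ of size $k$ has a $p$-swap that lowers $F$ by at least $(F(S)-F^*)/(2k)$.*

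*Proof.* Let $\sigma(x)$ minimize $\rho(x,\cdot)$ over $S$, so that Lemma 3.5 applies. Write $S_x=d(x,\sigma(x))$ and $h_i=d(c_i,S)$. Call $C_i$ *empty* if it has no point of $S$. Let $\tau=\epsilon/(200\lambda^3)$ and $\nu=\epsilon/(400\lambda^2)$.

*Pieces.* Let $I$ be a maximal set of indices with $D_{il}\ge\tau\max(h_i,h_l)$ for distinct $i,l\in I$. Since $h_l\le h_i+D_{il}$, every $i\notin I$ has a *proxy* $l\in I$ with $D_{il}<2\tau h_i$. An index in $I$ is its own proxy. A nonempty cluster has $h_i\le\lambda D_i$, so its index is in $I$.

Apply Lemma 3.8 with $\Lambda_i=\max(D_i,\tau h_i)$ and $K=16\lambda/\tau$. For a piece $P$, let $O_P=\{o_i:i\in P\}$, and let $S_P$ be the points of $S$ in its clusters. Call $P$ *crowded* if $|S_P|>N$, where $N=\lceil2M/\nu\rceil$. For a crowded piece, choose a uniformly random $Z_P\subset S_P$ of size $|P|$. Split the rest of $S_P$ into at most $2|S_P|/N$ *batches* of size at most $N$.

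*Swaps.* Consider the following items:

- for each piece that is not crowded, open $O_P$ and close $S_P$;
- for each batch, close it;
- for each $i\notin I$, open $o_i$.

The balance of an item, openings minus closings, lies in $[-N,N]$, and the balances sum to zero. So the items split into zero-sum groups of at most $2N+1$ items. To find a group, keep taking an item whose sign is opposite to the running sum, until a value of the sum repeats.

Each group defines a swap. Whenever it contains a batch of $P$, the swap also closes $Z_P$ and opens $O_P$. A point that is both closed and opened stays open. If fewer than $k$ centers result, we restore closed ones. There are at most $k$ swaps, each of size at most $p=O(N^2)$. Every point of $S$ is closed by some swap, and every $o_i$ is opened by some swap. Moreover, *a swap that closes a point of $S_P$ opens all of $O_P$.*

For each $s\in S$, mark one swap that closes it. Only points of the sets $Z_P$ are closed more than once. Given the pieces, the expected number of unmarked swaps that close $s$ is at most $(|P|/|S_P|)(2|S_P|/N)\le\nu$.

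*Reassignment.* Let $x\in C_i$ and $\sigma(x)\in C_j$. We move $x$ to $o_i$ in one swap that opens $o_i$, using the marked swap of $\sigma(x)$ if possible. These moves change the cost by $F^*-F(S)$ in total. It remains to reassign $x$ in the other swaps that close $\sigma(x)$. All of them open $o_j$. If $x$ is stray, then $\rho(x,o_j)\le2\lambda D_{ij}\le2\lambda^2S_x$.

*The marked swap.* This needs attention only if $x$ is stray. If $D_j<\tau S_x$, moving $x$ to $o_j$ adds at most $(\xi+2\lambda\tau)S_x\le\epsilon S_x/50$.

Suppose that $D_j\ge\tau S_x$, and let $l$ be the proxy of $i$. We have $h_i\le\lambda D_{ij}\le\lambda^2S_x$. So $D_{il}<D_{ij}$, which gives $l\ne j$ and $D_{lj}\le2\lambda S_x$. Also
$$S_x\le2(\lambda D_i+h_i)\le8\Lambda_l/\tau.$$
The last step is immediate if $l=i$, and otherwise follows from $\lambda D_i\le h_i\le2h_l$. Since $S_x\le\Lambda_j/\tau$ as well, $l$ and $j$ are linked.

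With probability at least $1-\nu$, the marked swap therefore opens $o_l$. Then there is no extra cost, because either $l=i$ or $\rho(x,o_l)\le2\lambda D_{il}\le4\lambda^3\tau S_x\le S_x$. Otherwise we use $o_j$. In all cases the expected extra cost is at most $\epsilon S_x/50$.

*Unmarked swaps.* Here we move $x$ to $o_j$. The stray points add at most $2\lambda^2\nu\,\mathrm{str}(\sigma)$ in expectation. Each time $s\in C_j$ is closed, its other points add at most
$$G(s)=\sum_{x\in C_j}\max\big(0,\rho(x,o_j)-\rho(x,s)\big).$$
Let $C_e$ be any empty cluster. Replacing $o_e$ by $s$ in $\{o_1,\dots,o_k\}$ gives a solution of value at most $F^*+2\lambda n_eD_e-G(s)$. By Lemma 3.5 this value is at least $F^*$. So
$$G(s)\le2\lambda n_eD_e\le2\lambda^2\sum_{x\in C_e}S_x.$$
A crowded piece has $|S_P|\le2(|S_P|-|P|)$. Hence the number of centers in crowded pieces is at most twice the number of empty clusters. Their values $G(s)$ therefore sum to at most $4\lambda^2\,\mathrm{str}(\sigma)$.

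*Total.* The expected sum of the changes over all swaps is at most
$$F^*-F(S)+\Big(\frac\epsilon{50}+6\lambda^2\nu\Big)\mathrm{str}(\sigma)\le F^*-F(S)+\frac\epsilon{24}\,\mathrm{str}(\sigma).$$
By Lemma 3.5 this is at most $(F^*-F(S))/2$. So for some outcome, one of the at most $k$ swaps has the required gain. □

Density now has a second use. It makes the candidate set low-dimensional, even though $X$ need not be.

**Lemma 3.10.** *In the setting of Theorem 3.2(b), $T$ has doubling dimension $O(1)$.*

*Proof.* Algorithm 3 uses $O(1)$ values of $q$. It suffices to bound the size of a set $Y\subseteq T_q$ with diameter at most $2R$ and pairwise distances above $R/2$. Discard the point of $Y$ that was added first. The others have $32a_q(y)<2R$. So the disjoint balls $B(y,R/8)$ each contain at least $q/2=\Omega(t/k)$ seeds.

Call $C_i$ small if $r_i\le R/16$. If $B(y,R/8)$ meets a small cluster, choose the center of one such cluster. It is within $3R/16$ of $y$. Centers chosen for different $y$ are at distances between $R/8$ and $3R$, so there are $O(1)$ such $y$.

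The remaining balls meet only clusters with $r_i>R/16$. Any two of these clusters satisfy $\epsilon R/16<D_{ij}\le3\lambda R$. So there are $O(1)$ of them, and together they hold $O(t/k)$ seeds. This bounds the number of remaining balls by $O(1)$. □

**Lemma 3.11.** *Suppose $T$ has $O(k)$ points and doubling dimension $O(1)$. There is a function $\rho$ with $d\le\rho\le(1+\xi)d$ for which $F$ is represented by a table of size $O(kL)$. After $O(k^2L)$ preprocessing, one pass computes the table in time $O(kL)$ per point. Given the table, the best $p$-swap for any $S$ is found in time $O(kL)$, for fixed $p$.*

*Proof.* Build nets $T=N_0\supseteq N_1\supseteq\dots\supseteq N_h$, with $h=\lceil\log_2\Phi\rceil+1$. Points of $N_j$ are at least $2^j$ apart, and each point of $N_{j-1}$ has a parent in $N_j$ within $2^j$. This gives a tree in which each candidate is within $e_j$ of its ancestor at level $j$, where $e_0=0$ and $e_j=2^{j+1}$ otherwise.

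*The table.* Let $\zeta=\xi/3$. Define $R_0=0$ and $R_a=(1+\zeta)^{a-1}$, up to the first $a$ with $R_{a-1}\ge\Phi$. Let $j(0)=0$, and otherwise let $j(a)$ be the largest $j$ with $2e_j\le R_a-R_{a-1}$. Then $R_a\le16\cdot2^{j(a)}/\zeta$. Define
$$K_a(x)=\{u\in N_{j(a)}:d(x,u)+e_{j(a)}\le R_a\}.$$
If $s$ lies below a node of $K_a(x)$, then $d(x,s)\le R_a$. If $d(x,s)\le R_{a-1}$, then $s$ does lie below such a node. Let $\rho(x,s)$ be the least $R_a$ for which $s$ lies below $K_a(x)$. Then $d\le\rho\le(1+\zeta)^2d\le(1+\xi)d$, and
$$F(S)=\sum_x\sum_a(R_{a+1}-R_a)\,\mathbf 1[\text{no point of }S\text{ lies below }K_a(x)].$$

Call two nodes at level $j$ *adjacent* if they are within $32\cdot2^j/\zeta$. Each node has $O(1)$ neighbors and children, and adjacent nodes have equal or adjacent parents. Each $K_a(x)$ is a clique, and there are $O(kL)$ cliques. The table stores the total coefficient of each clique in the sum above.

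*The best swap.* A *plan* $f$ at level $j$ specifies how many centers to open and how many to close below each node of that level, with both totals at most $p$. The plan and the current numbers of centers below the nodes determine the change $\Delta_j(f)$ in the terms of level $j$. Let $V_j(f)$ be the least change in the terms of levels $0,\dots,j$ over all ways to carry out $f$, or $\infty$ if there is none. We compute $V_0$ directly, and
$$V_j(f)=\Delta_j(f)+\min_{f'}V_{j-1}(f'),$$
where $f'$ ranges over the $O(1)$ ways to distribute $f$ among the children.

Split the support of $f$ into connected components under adjacency. The ancestors of a clique form a clique, so each term at levels up to $j$ is affected by at most one component. Thus $V_j$ is additive over the components, and we need to store it only for connected plans. There are $O(kL)$ of these, and each takes $O(1)$ time. The best swap is read from the plans at the root that open and close equally many centers. □

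We can now prove both theorems.

*Proof of Theorem 3.1.* Take the guess $V$ from Lemma 3.7. Since $D_{ij}/\lambda>4\theta D_{ij}$, part 3 of Proposition 2.2 shows that the Voronoi cells of $A_V\cap C_i$ make up exactly $C_i$. The set $A_V\cap C_i$ has diameter at most $4\theta D_i$ and is at distance at least $(1-4\theta)D_i$ from the rest of $A_V$. So it is a node of the single-linkage tree.

With $\rho=d$, the pruning formed by these nodes costs at most $F^*$. Hence the output satisfies $F(S)\le F^*$. By Lemmas 3.4 and 3.5, the nearest-center assignment has no stray point. Every cluster thus contains a point of $S$. Since $|S|\le k$, the output is $C^*$.

For the run time, repeated selection computes all the values $a_q(x)$ in time $O(t)$ per point. For every guess, the balls $B(y,\theta R(y))$ with $y\in A_V$ are disjoint and have weight at least $\mu$, so $|A_V|=O(k)$. There are $O(L)$ guesses, so each pass takes time $O(kL)$ per point. Broadcasting and merging the tables along a binary tree of machines takes time $O(k^2L^2)$. Sorting the distances between seeds takes $O(t^2\log t)$. Each guess then takes $O(t^2)$, including the standard dynamic program for the best pruning. □

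*Proof of Theorem 3.2.* For (a), take $T=X$ and $\rho=d$, and find each best swap by enumeration. For (b), Lemmas 3.4, 3.10 and 3.11 provide $T$ and $\rho$.

Initially $F(S)\le2n\Phi$. By Lemma 3.9, after $O(k\log(n\Phi))$ swaps we have $F(S)-F^*<\epsilon/24$. Suppose that some $x$ then has a nearest center $s$ outside its cluster. Take a $\rho$-nearest assignment and send $x$ to $s$. This adds at most $\xi d(x,s)$ to its cost, so Lemma 3.5 gives
$$\epsilon/24+\xi\,d(x,s)>\epsilon\,d(x,s)/12.$$
This is false, because $d(x,s)\ge1$. So there is no stray point, and the output is $C^*$. In (b) the swaps take time $O(k^2L^2)$, and the other steps are bounded as before. □

## 4 Lower Bounds

We show that the trade-off in Theorem 3.1 is tight up to a constant factor. We also show that neither density nor the dimension bound can be removed from Theorem 3.2(b).

**Theorem 4.1.** *(a) There is an absolute constant $\epsilon_0>0$ such that the following holds for all fixed $\gamma,c\in(0,1)$. Unless NP = RP, no randomized polynomial-time algorithm finds $C^*$ on all $(1+\epsilon_0(1-c))$-stable instances with $(\gamma,c)$-center density. This remains true when the cluster sizes differ by at most a factor that depends only on $c$.*

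*(b) Assume randomized ETH. Then no algorithm finds $C^*$ in the setting of Theorem 3.2(a) in time $f(\epsilon,\kappa)(n\log\Phi)^b$ for an absolute constant $b$. This remains true when the cluster sizes differ by at most a factor of 4.*

Both parts use one reduction, built on a covering gadget in the style of Lund and Yannakakis (1994). A *constraint system* is a graph of maximum degree $\Delta\ge1$ in which each vertex has at most $N$ labels. Each edge has two maps, from the labels of its endpoints to $\mathbb F_2^\ell$, and is satisfied when the two images agree. Let $H=2^\ell\ge4$. For $0<\eta\le1$, the system is *$\eta$-rigid* if it has a satisfying labeling such that changing any $q$ labels violates at least $\eta q$ edges.

Given integers $w\ge1$ and $U\ge3Nw+6\Delta H$, we create the following points.

- Each vertex has a *hub* of $U$ points, and a clump of $w$ points for each label.
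- Each vertex has $3\Delta H$ private *elements*, covered by all its labels.
- Each edge has an element $(y,z)$ for each $y\in\mathbb F_2^\ell$ and $z\in\mathbb F_2$. A label of the first endpoint with image $u$ covers it if $\langle u,y\rangle=z$. A label of the second endpoint with image $u$ covers it if $\langle u,y\rangle\ne z$.

Points in the same hub or clump are at a tiny distance $\gamma'\le\eta/n$. A label is at distance 1 from its hub. It is at distance 2 from the other labels of its vertex and from the elements it covers. All remaining distances are 3. This is a metric, which we can rescale by $1/\gamma'$. Let $k$ be twice the number of vertices.

The *planted* clustering has two clusters per vertex. One is the correct label with the elements it covers. The other is the hub with the incorrect labels. Each element is covered by exactly one correct label.

**Lemma 4.2.** *If the system is $\eta$-rigid and $\epsilon<\eta H/(12(Nw+8\Delta H))$, then the instance is $(1+\epsilon)$-stable and $C^*$ is the planted clustering.*

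*Proof.* Let $S$ be a set of $k$ centers, and let $q$ be the number of hubs and correct labels that it misses. If $q=0$, then $S$ induces the planted clustering under every perturbation, since $\alpha<3/2$. Suppose $q\ge1$. Let $S'$ have one center in each hub and correct label, taken from $S$ when possible. We show that $S'$ is strictly better than $S$ under every perturbation.

*The gap under $d$.* For the moment, treat $\gamma'$ as 0. We modify $S$ by moves that each save at least $H$.

While some hub has no center, take a center that is not the only one in a hub, and move it to such a hub. If it is a label whose own hub has no center, use that hub. The opening saves at least $U$. The closing then costs at most $\max(w+4\Delta H,\,2Nw+3)\le U-H$.

Next, suppose that $e\ge1$ vertices have no label center. Reserve one center per hub and one label center for each other vertex. This leaves $e$ spare centers. So one of the $e$ vertices has at most one center among its private elements. Move a spare center to a label of this vertex. This saves at least $w+3\Delta H-1$ and costs at most $w+\Delta H$.

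After $j$ moves we reach a set with one hub center and one label center per vertex, with at least $q-j$ incorrect labels. Its cost exceeds that of $S'$ by the number of uncovered elements, which is $H/2$ per violated edge. So the gap between $S$ and $S'$ is at least $jH+\eta(q-j)H/2\ge\eta qH/2$. Restoring $\gamma'$ changes the gap by at most $\eta$, which leaves at least $\eta qH/4$.

*The effect of a perturbation.* Compare the best assignment to $S$ under $d'$ with the planted assignment to $S'$. Apart from the $\gamma'$ terms, each of the $q$ missed clusters has planted cost at most $Nw+8\Delta H$. Any other point can change center only to one of the $q$ points of $S\setminus S'$, and only if that point is no farther under $d$. Each of these attracts points of planted cost at most $Nw+8\Delta H$.

So the points whose center changes have planted cost at most $3q(Nw+8\Delta H)$, including the $\gamma'$ terms. The perturbation reduces the gap by at most $\epsilon$ times this amount, which is less than $\eta qH/4$. □

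*Proof of Theorem 4.1.* The planted clustering reveals the satisfying labeling.

For (a), we use Hypothesis 1 of Friggstad et al. (2019), which was proved by Paradise (2021). It concerns CNF formulas with constant clause width and a bounded number of occurrences per variable. The promise is that there is a satisfying assignment, and that changing a fraction $f$ of its variables violates a fraction $\Omega(f)$ of the clauses. Unless NP = RP, this assignment cannot be found in randomized polynomial time.

Form the system whose vertices are the variables and the clauses. A variable is labeled by a truth value and a clause by an assignment satisfying it. The edges check consistency. Changing $q_1$ variable labels and $q_2$ clause labels violates $\Omega(q_1)$ edges, and also at least $q_2-O(q_1)$ edges. So $N,\Delta,H$ and $\eta$ are absolute constants. Take
$$w=\lceil4\Delta H/(1-c)\rceil,\qquad U=\lceil(3Nw+6\Delta H)/(1-c)\rceil,\qquad\gamma'=\min(\gamma,\eta/n).$$
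Every planted cluster has radius at least 1, and its hub or correct label holds a fraction at least $c$ of its points. The cluster sizes are bounded in terms of $c$. Lemma 4.2 gives stability with $\epsilon=\Omega(1-c)$.

For (b), we use the theorem of Calabro et al. (2008). Under randomized ETH, there is $s_0>0$ such that 3-SAT on $v$ variables cannot be solved in time $O(2^{s_0v})$, even when there is at most one solution.

Split the variables into a constant number $J$ of blocks. Create a vertex for each triple of blocks, labeled by the assignments to these blocks that satisfy the clauses inside them. Edges check agreement on shared blocks. If the formula has a unique solution, the system is $J^{-3}$-rigid, with $N=H=2^{3\lceil v/J\rceil}$.

Take $w=1$, $U=9\Delta H$ and $\gamma'=\eta/n$. The cluster sizes lie between $3\Delta H$ and $10\Delta H$. The numbers $k$, $\epsilon$ and $\kappa\le\log_2k$ depend only on $J$, while $n=O(2^{3v/J})$. The assumed algorithm would solve the formula in time $2^{3bv/J}\,\mathrm{poly}(v)$, a contradiction for large $J$. □

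## 5 Discussion

Center density can replace almost all of the stability that exact parallel clustering needs. With tight cores in a general metric, the required $\alpha-1$ is proportional to the fraction of points outside the cores, as that fraction tends to 0. With low-dimensional centers and balanced clusters, any constant fraction inside the cores is enough.

These results are theoretical. The constant $p$ is very large, and our bound on $\gamma$ is far below the values measured by Voevodski (2021), whose guarantee covers every $\gamma<1$. We also rely on stability under perturbations that are not metrics, as that paper's definition allows. Our lower bound determines the dependence on $c$ only up to a constant factor, and the correct dependence on $\gamma$ remains open.
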